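# POINTWISE BAYESIAN CRAMÉR-RAO BOUNDS FOR LOW-RANK MATRIX RECONSTRUCTION WITH ARBITRARY SENSING OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product of two Gaussian factor matrices is observed through $m$ linear measurements in Gaussian noise. The Bayesian Cramér-Rao bounds (BCRB) of Sundin, Chatterjee and Jansson for this problem first average the Fisher information and then invert it. We prove a bound that inverts first, valid for every sensing operator, noise level and estimator. The price is that a fraction $\eta$ of the realizations is discarded and the prior precision is multiplied by a factor of order $\ell^2$ for fixed $\eta$. Here $\ell=\min(m,\nu)$, and $\nu$ is the number of degrees of freedom of the matrix. For individual entries the order $\ell^2$ cannot be reduced. The bound gives an error floor for every operator with $m<\nu$, and it is exact in the low-noise limit for almost every operator with $m\ge\nu+3$. We also give a closed-form bound that dominates the earlier one, once two coefficients of the latter are corrected. For restricted isometries and known hyper-parameters, it is within an absolute constant of the optimal error.

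***Index Terms*—** Low-rank matrix reconstruction, van Trees inequality, singular Fisher information, error floor.

## 1. INTRODUCTION

Low-rank matrix reconstruction asks for an estimate of $X\in\mathbb R^{p\times q}$, of rank $r<\min(p,q)$, from

$$y=Ax+\mathbf n,\qquad x=\operatorname{vec}(X),\qquad \mathbf n\sim\mathcal N(0,\beta^{-1}I_m). \tag{1}$$

Matrices of rank $r$ have $\nu=r(p+q-r)$ degrees of freedom. Bayesian algorithms such as [2] place Gaussian priors on two factors of $X$. Sundin, Chatterjee and Jansson [1] derived closed-form BCRBs for that model and asked for sharper ones. Their bounds use only averaged information, so they can vanish with the noise even when $X$ is not identifiable.

The deterministic bound of Tang and Nehorai [3] does respond to the local geometry, but it concerns unbiased estimators. Weighted BCRBs [4, 5] apply to all estimators. Their optimal weight is given implicitly by a differential equation [6], and inverse Fisher weights give asymptotic tightness in regular models [7]. At a finite noise level, the inverse Fisher weight brings in the mean square of its derivatives, which is hard to control near singular points. Other refinements of the van Trees inequality are given in [8, 9]. For low-rank matrices, there are minimax rates under restricted isometry [10], noiseless recovery thresholds [11], and high-dimensional formulas for particular measurement models [12, 13].

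Our main result, Proposition 1, bounds the error by a trimmed mean of the *pointwise inverse* of a regularized information matrix. It has leading constant one and makes no assumption on $A$. We know of no earlier bound of this kind that is uniform in the operator and the noise level. Proposition 2 is a closed-form companion, and Section 3 examines the sharpness of both. Table 1 gives an overview.

**Table 1.** The bounds in different cases

| Case | Bound of [1], corrected as in (6) | This article |
|---|---|---|
| Any $A$ | $B_0$ | $B\succeq B_0$, and the pointwise bound |
| $m<\nu$, $\beta\to\infty$ | Can tend to zero | Positive floor, uniform in $A$ |
| $m\ge\nu+3$, almost every $A$, $\beta\to\infty$ | Averaged information | Exact leading constant |
| Restricted isometry, known hyper-parameters | Can lose an unbounded factor | Loses an absolute constant |
| Gamma hyper-priors | Shapes larger than 2 | All shapes |

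### 1.1. Notations

Expectation is written $\mathcal E$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The variable $Z\sim\mathcal N(0,1)$ is independent of the factors. The letter $c$ denotes positive constants that may change from line to line and are absolute unless stated otherwise. For $Y\ge0$ and $0<\eta<1$, the *trimmed mean* is

$$\mathcal E^\eta[Y]=\sup_{s>0}\big\{\mathcal E[\min(Y,s)]-\eta s\big\}=\min_{\Pr(G)\ge1-\eta}\mathcal E[Y1_G]. \tag{2}$$

On an atomless probability space, both expressions equal the integral of the quantile function of $Y$ over $[0,1-\eta]$. Hence $\mathcal E^\eta[Y]\uparrow\mathcal E[Y]$ as $\eta\downarrow0$.

### 1.2. The factorized model

In [1], $X=LR^\top$, and the $k$th columns of $L$ and $R$ are independent centered Gaussian vectors with precision $\gamma_k>0$. After standardization,

$$X=\sum_{k=1}^r\gamma_k^{-1}\mathbf l_k\mathbf r_k^\top ,$$

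where the vector $w$ that stacks all $\mathbf l_k,\mathbf r_k$ is $\mathcal N(0,I_N)$, with $N=r(p+q)$. The Jacobian $J=\partial x/\partial w$ is linear in $w$, and

$$JJ^\top=\sum_k\gamma_k^{-2}\big(\mathbf r_k\mathbf r_k^\top\otimes I_p+I_q\otimes\mathbf l_k\mathbf l_k^\top\big). \tag{3}$$

Thus $\operatorname{rank}J\le\nu$, with equality almost surely. We put $\ell=\min(m,\nu)$ and $H=A^\top A$.

Following [1], the labels BCRB-I, II and III refer to known, unknown deterministic, and random hyper-parameters $(\gamma,\beta)$. We treat only the estimation of $X$. The error is $\epsilon=\hat x-x$, and MMSE is the least value of $\mathcal E\|\epsilon\|^2$ when $(\gamma,\beta)$ is known. Estimators may be biased.

### 1.3. The Bayesian Cramér-Rao bound

For a vector field $v(w)$, write $\delta v=w^\top v-\operatorname{div}v$. If $v$ is polynomial, integration by parts shows that $S=\delta v-\beta\mathbf n^\top AJv$ satisfies $\mathcal E[S\mid y]=0$ and $\mathcal E[xS]=\mathcal E[Jv]$. Expanding $\mathcal E[(e^\top\epsilon+S)^2]\ge0$ gives the weighted BCRB [4, 5]: for every $e\in\mathbb R^{pq}$,

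$$\mathcal E[(e^\top\epsilon)^2]\ge2e^\top\mathcal E[Jv]-\mathcal E[(\delta v)^2]-\beta\,\mathcal E\|AJv\|^2 . \tag{4}$$

Let $A_i$ be the $i$th row of $A$, arranged as a $p\times q$ matrix. Define symmetric matrices $H_1,H_2\succeq0$ through their quadratic forms at $u=\operatorname{vec}(U)$:

$$u^\top H_1u=\sum_i\big\{\|A_i^\top U\|^2+\operatorname{tr}[(A_i^\top U)^2]\big\},\qquad u^\top H_2u=\sum_i\big\{\|UA_i^\top\|^2+\operatorname{tr}[(UA_i^\top)^2]\big\}. \tag{5}$$

With $S_j=\sum_k\gamma_k^{-j}$, the weight used in [1] leads to $\mathcal E[\epsilon\epsilon^\top]\succeq B_0$, where

$$B_0=4S_1^2\,G^{-1},\qquad G=4rI+4\beta S_1^2H+\beta S_2(H_1+H_2). \tag{6}$$

We derive (6) in the proof of Proposition 2. Proposition 3 of [1] prints 2 in place of both coefficients 4 in $G$. That version cannot hold for all estimators: for $\gamma_k=1$ and $\beta\to0$ it gives $2r$ per entry, while $\hat x=0$ achieves $r$. All our comparisons are with (6).

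## 2. BCRB FOR THE FACTORIZED MODEL

For $\kappa>0$, define the pointwise Cramér-Rao matrix

$$C_\kappa(w)=J\big(\kappa I_N+\beta J^\top HJ\big)^{-1}J^\top .$$

The value $\kappa=1$ gives the usual Gauss-Newton approximation of the posterior covariance. We will also consider estimators that receive a *pilot* $w+\kappa^{-1/2}z'$, where $z'\sim\mathcal N(0,I_N)$ is independent of everything else.

### 2.1. BCRB-I and II

Fix $\gamma$ and $\beta$. The estimator may depend on them, so both cases are covered.

**Proposition 1 (Pointwise bound).** *Let $A$ be arbitrary and $0<\eta<1$. Put $T=\log(15/\eta)$ and $\eta'=\eta/(3T^2)$, and let*

$$\kappa\ge\kappa_\eta:=\big(48\,T(\ell+1)/\eta\big)^2 .$$

*Every estimator, with or without the pilot, satisfies*

$$\mathcal E[(e^\top\epsilon)^2]\ \ge\ \mathcal E^{\eta'}[(e^\top\epsilon)^2]\ \ge\ \mathcal E^\eta\big[e^\top C_\kappa(w)\,e\big]\qquad\text{for all }e\in\mathbb R^{pq}, \tag{7}$$

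$$\mathcal E\|\epsilon\|^2\ \ge\ \mathcal E^\eta\big[Z^2\operatorname{tr}C_\kappa(w)\big]. \tag{8}$$

The proof uses an inverse Fisher weight, but needs only the first absolute moment of its divergence. The next lemma bounds that moment through the algebraic degree alone. Its rotation and root-counting device is taken from Kane [14]. Integration by parts with adjugate matrices of polynomial maps is familiar from Malliavin calculus; see [15].

**Lemma 1.** *Let $v=P/\max(D_1,D_2)$, where $P$ is a polynomial vector field on $\mathbb R^N$ of degree at most $k-1$, and $D_1>0$ and $D_2$ are polynomials of degree at most $k$. If $\|v\|\le\rho$ everywhere, then $\mathcal E|\delta v|\le4k\rho$.*

*Proof.* The field is locally Lipschitz, hence differentiable almost everywhere. Let $\xi$ be an independent copy of $w$, and put

$$w_\theta=w\cos\theta+\xi\sin\theta,\qquad \xi_\theta=-w\sin\theta+\xi\cos\theta,\qquad \psi(\theta)=\xi_\theta^\top v(w_\theta).$$

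A solution of $\psi(\theta)=t$ is a zero of $\xi_\theta^\top P(w_\theta)-tD_i(w_\theta)$ for $i=1$ or $2$. If $D_2(w_\theta)\equiv0$, only $i=1$ occurs. These are trigonometric polynomials of degree at most $k$, so for all but two values of $t$ there are at most $4k$ solutions in $[0,2\pi)$. The area formula gives

$$\int_0^{2\pi}|\psi'|\,1\{|\psi|\le2\rho\}\,d\theta\le16k\rho .$$

The law of $(w_\theta,\xi_\theta)$ does not depend on $\theta$. Therefore

$$\mathcal E\big[|\psi'(0)|\,1\{|\xi^\top v(w)|\le2\rho\}\big]\le8k\rho/\pi,\qquad \psi'(0)=\xi^\top(\nabla v)\xi-w^\top v. \tag{9}$$

Fix $w$, choose a unit vector $u$ with $v(w)=\|v(w)\|u$, and put $\zeta=u^\top\xi$. Then

$$\mathcal E[\psi'(0)\mid w,\zeta]=-\delta v+(\zeta^2-1)\,u^\top(\nabla v)u .$$

Let $\omega(t)$ equal $1-2e^{-3/2}$ for $|t|\le1$, equal $1$ for $1<|t|\le2$, and vanish elsewhere. The standard normal density $\varphi$ satisfies $(t^2-1)\varphi=-(t\varphi)'$, which gives $\mathcal E[\omega(\zeta)(\zeta^2-1)]=0$. Also $\mathcal E[\omega(\zeta)]=0.649\ldots>2/\pi$. Hence

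$$\tfrac2\pi|\delta v|\le\big|\mathcal E[\omega(\zeta)\psi'(0)\mid w]\big|\le\mathcal E\big[|\psi'(0)|\,1\{|\xi^\top v|\le2\rho\}\,\big|\,w\big].$$

Average over $w$ and apply (9). ■

*Proof of Proposition 1.* It suffices to treat estimators with the pilot. After scaling, their data are

$$\tilde y=f(w)+z,\qquad f(w)=\big(\sqrt\beta Ax(w),\ \sqrt\kappa\,w\big),\qquad z\sim\mathcal N(0,I_{m+N}).$$

Put $M=\partial f/\partial w$ and $F=M^\top M=\kappa I+\beta J^\top HJ$. For $g=e^\top x$, let

$$v_0=F^{-1}\nabla g,\qquad \sigma^2=e^\top C_\kappa e=\nabla g^\top v_0=\|Mv_0\|^2\ge\kappa\|v_0\|^2 .$$

Let $\Delta=g-\hat g(\tilde y)$ be the error of any estimator of $g$. We claim that, for all $s>0$,

$$\mathcal E[\min(\Delta^2,T^2s)]\ge\mathcal E[\min(\sigma^2,s)]-\tfrac23\eta s. \tag{10}$$

By rescaling $e$ and $\hat g$, we may assume $s=1$.

*The vector field.* Every minor of $F/\kappa$ is a signed sum of minors of $\beta J^\top HJ/\kappa$, counting the empty minor as 1. The latter matrix has quadratic entries and rank at most $\ell$, so its minors have degree at most $2\ell$. With $D=\det(F/\kappa)\ge1$, Cramer's rule shows that $D$, $Dv_0$ and $D\sigma^2$ are polynomials of degrees at most $2\ell$, $2\ell+1$ and $2\ell+2$. Set

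$$v=\frac{v_0}{\max(1,\sigma^2)}=\frac{Dv_0}{\max(D,D\sigma^2)},\qquad \tau=\min(1,\sigma^2).$$

Then $\nabla g^\top v=\tau$, $\|Mv\|^2\le\tau$ and $\|v\|\le\kappa^{-1/2}$. Lemma 1 yields

$$\mathcal E|\delta v|\le8(\ell+1)/\sqrt\kappa\le\eta/(6T). \tag{11}$$

*The test function.* Let $\phi$ be the odd function with $\phi'(t)=\max(0,1-e^{|t|-T})$. Then $0\le\phi'\le1$ and $|\phi|\le T-1+e^{-T}$. We need

$$\phi(t)^2+2(1-\phi'(t))\le\min(t^2,T^2)+\eta/3 . \tag{12}$$

The left side is at most $T^2$, because $T\ge\log15$. For $t\ge0$, put $h=t-\phi(t)\in[0,t]$. Since $t^2-\phi^2\ge th$, the left side is at most $t^2+2h'-th$. On $[0,T]$,

$$2h'-th=e^{-T}\big((2-t)e^t+t\big)\le5e^{-T}=\eta/3,$$

and for $t>T$ the function $2h'-th=2-th$ decreases. This proves (12).

*Integration by parts.* Let $\varrho(\tilde y,w)$ be the joint density, so that $\nabla_w\log\varrho=-w+M^\top z$. The field $\phi(\Delta)\,v\,\varrho$ is locally Lipschitz in $w$. By (11) and Fubini's theorem, the field and its divergence are integrable in $w$ for almost every $\tilde y$. The divergence therefore integrates to zero, and

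$$\mathcal E[\phi'(\Delta)\tau]=\mathcal E\big[\phi(\Delta)(\delta v-z^\top Mv)\big]\le\tfrac\eta6+\tfrac12\mathcal E[\phi(\Delta)^2]+\tfrac12\mathcal E[\tau].$$

Here we used $\mathcal E[(z^\top Mv)^2]=\mathcal E\|Mv\|^2\le\mathcal E[\tau]$. Since $\phi'\tau\ge\tau-(1-\phi')$, it follows that

$$\mathcal E[\tau]\le\mathcal E\big[\phi(\Delta)^2+2(1-\phi'(\Delta))\big]+\eta/3 .$$

Together with (12), this proves (10).

Subtract $\eta'T^2s=\eta s/3$ from both sides of (10) and take the supremum over $s$. This gives (7).

For (8), average (10) over an independent $e\sim\mathcal N(0,I)$. The left side is at most $\mathcal E\|\epsilon\|^2$. Given $w$, the variable $e^\top C_\kappa e$ is a convex combination of copies of $Z^2\operatorname{tr}C_\kappa$. By concavity, $\mathcal E[\min(e^\top C_\kappa e,s)]\ge\mathcal E[\min(Z^2\operatorname{tr}C_\kappa,s)]$. Optimizing over $s$ gives (8). ■

Because $\kappa_\eta$ is large, Proposition 1 is most useful at low noise or for badly conditioned operators. The next bound complements it. It is the best instance of (4) in a family of linear fields that contains those of [1].

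Let $H_*=H_1(H_1+H_2)^+H_2$ be the parallel sum, which satisfies [16]

$$t^\top H_*t=\min_{u+u'=t}\big(u^\top H_1u+u'^\top H_2u'\big).$$

**Proposition 2 (Closed-form bound).** *For every $A$ and every estimator based on $y$,*

$$\mathcal E[\epsilon\epsilon^\top]\succeq B:=\big(\Sigma^{-1}+\beta H\big)^{-1}\succeq B_0,\qquad \Sigma=\sum_{k=1}^r\big(\gamma_k^2I+\beta H_*\big)^{-1}.$$

*Proof.* Let $v$ have blocks $U_k\mathbf r_k$ and $U_k'^\top\mathbf l_k$ in the positions of $\mathbf l_k$ and $\mathbf r_k$. Write $u_k,u_k'$ for the vectorized matrices, and put $h_k=(u_k+u_k')/\gamma_k$ and $h=\sum_kh_k$. Then $\operatorname{div}v=0$, and

$$\delta v=\sum_k\mathbf l_k^\top(U_k+U_k')\mathbf r_k,\qquad Jv=\operatorname{vec}\sum_k\gamma_k^{-1}\big(U_k\mathbf r_k\mathbf r_k^\top+\mathbf l_k\mathbf l_k^\top U_k'\big).$$

A standard Gaussian quadratic form with matrix $Q$ has variance $\|Q\|^2+\operatorname{tr}(Q^2)$. By independence and (5), inequality (4) becomes

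$$\mathcal E[(e^\top\epsilon)^2]\ge2e^\top h-\beta h^\top Hh-\sum_k\Big\{\gamma_k^2\|h_k\|^2+\beta\gamma_k^{-2}\big(u_k^\top H_1u_k+u_k'^\top H_2u_k'\big)\Big\}. \tag{13}$$

For fixed $h_k$, the least value of the $k$th summand is $h_k^\top(\gamma_k^2I+\beta H_*)h_k$. For fixed $h$, the least value of the sum is then $h^\top\Sigma^{-1}h$. Maximizing over $h$ gives $e^\top Be$.

The weight of [1] corresponds to $u_k=u_k'=t$ for all $k$. In that case (13) gives

$$e^\top Be\ge4S_1e^\top t-t^\top Gt. \tag{14}$$

The maximum of the right side over $t$ is $e^\top B_0e$. ■

### 2.2. BCRB-III

**Proposition 3.** *Let $(\gamma,\beta)$ have any distribution on $(0,\infty)^{r+1}$, independent of $w$ and of the standardized noise. For $\kappa\ge\kappa_\eta$, every estimator based on $y$ satisfies*

$$\mathcal E[(e^\top\epsilon)^2]\ge\mathcal E_{\gamma,\beta}\Big[\max\big\{e^\top Be,\ \mathcal E^\eta[e^\top C_\kappa e\mid\gamma,\beta]\big\}\Big].$$

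*If $\mathcal E[G]$ is finite, then $\mathcal E[B]\succeq4(\mathcal E[S_1])^2(\mathcal E[G])^{-1}$, which is the corrected BCRB-III of [1].*

*Proof.* Condition on $(\gamma,\beta)$ and apply Propositions 1 and 2, noting that $\kappa_\eta$ does not depend on the hyper-parameters. For the last claim, average (14) before maximizing over $t$. ■

The first claim covers Gamma priors of all shapes, including the small shapes that promote low numerical rank in [1].

## 3. EVALUATION OF THE BOUNDS

Throughout this section $(\gamma,\beta)$ is known.

### 3.1. The order of the prior inflation

**Proposition 4.** *For every $n\ge1$ there is a model with $r=1$, $\gamma_1=1$, $\ell=6n+3$ and finite $\beta$, together with an entry $g=e^\top x$ and an estimator $\hat g(y)$, such that*

$$\mathcal E[(\hat g-g)^2]\le\frac c{n^4},\qquad \mathcal E^\eta[e^\top C_\kappa e]\ge\frac{\mathcal E^\eta[Z^2]}{\kappa(3n+1)^2}\quad\text{for all }\kappa>0,\ 0<\eta<1 .$$

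Thus, for fixed $\eta$, the bound (7) on the mean square error fails by an unbounded factor if $\kappa=o(\ell^2)$. In particular, the Gauss-Newton covariance is not a lower bound up to any absolute constant.

*Proof.* Take $p=q=3n+4$. Write the factor entries as $a_i,b_i$, so that $X_{ij}=a_ib_j$. Reserve one index $*$ and let $g=a_*b_*$. Split the other indices into three blocks, each labelled $0,\dots,n$. In every block, measure

$$y_0=X_{00},\qquad y_i'=X_{i0}-X_{0i},\qquad y_i=X_{ii}+g\qquad(1\le i\le n).$$

Then $m=6n+3<\nu$. Put $t_i=a_ib_0+a_0b_i=(a_0^2+b_0^2)^{1/2}Z_i$. The $3n$ variables $Z_i$ are independent standard Gaussians, independent of $a_*,b_*$ and of the three pairs $(a_0,b_0)$.

Without noise, $4y_0y_i+y_i'^2=t_i^2+4y_0g$. Select the block with the largest $|y_0|$, and use

$$\hat g=\frac{\min_i(4y_0y_i+y_i'^2)}{4y_0},\qquad\text{so that}\qquad \hat g-g=\frac{a_0^2+b_0^2}{4a_0b_0}\,\min_iZ_i^2 .$$

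The largest $|a_0b_0|$ is at least the geometric mean of the three. Since $|t|^{-2/3}$ is locally integrable, the first factor has a finite second moment. Moreover, $\Pr(\min_i|Z_i|>t)\le e^{-cnt}$. The noiseless risk is therefore at most $cn^{-4}$. Approximate $\hat g$ in mean square by a bounded continuous function of $Ax$ and take $\beta$ large. This gives the same order with noise.

Next, let $v$ have component $1/b_*$ at $a_*$, and components $-a_0/t_i$ and $-b_0/t_i$ at $a_i$ and $b_i$ for $i\ge1$ in each block. Its other components are zero. Then $\nabla g^\top v=1$ and $AJv=0$. By Cauchy-Schwarz,

$$e^\top C_\kappa e\ge\frac1{v^\top Fv}=\frac1{\kappa\|v\|^2},\qquad \|v\|^2=b_*^{-2}+\sum Z_i^{-2}.$$

The law of $Z^{-2}$ is strictly stable with index $1/2$. Hence $\|v\|^2$ has the law of $(3n+1)^2Z^{-2}$. ■

### 3.2. Attainment with a pilot

A pilot of polynomial precision, independent of $A$ and $\beta$, suffices to attain (7) up to the trimming level.

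**Proposition 5.** *Let $0<\eta<1/2$ and $\kappa\ge c(\ell+1)^6(m+N)^2\eta^{-6}$, with $c$ sufficiently large. For every $A$ and $e$, the pilot-aided least squares estimate $\hat w\in\arg\min_{w'}\|\tilde y-f(w')\|$ satisfies*

$$\mathcal E^{2\eta}\big[(g(\hat w)-g(w))^2\big]\le(1+\eta)^2\,\mathcal E^\eta[e^\top C_\kappa e].$$

*Proof.* We first recall the slow growth of derivatives of Gaussian polynomials, due to Kelley and Meka [17], in vector form. Kane [14, Lemma 9] proved that a nonzero scalar polynomial $Q$ of degree at most $k$ satisfies

$$\Pr\big(|Q(w)|\le t\,|\xi^\top\nabla Q(w)|\big)\le ck^2t,$$

where $\xi$ is an independent copy of $w$. For a vector polynomial $P$, apply this to $Q=\theta^\top P$ with standard Gaussian $\theta$. Given $w$, the Paley-Zygmund inequality gives $|\xi^\top\nabla Q|\ge\|\nabla P\|/2$ with probability at least $1/16$. Also $|Q|\le3\|P\|$ with probability at least $0.99$. Hence $\Pr(\|\nabla P\|>K\|P\|)\le ck^2/K$. Apply this to each derivative of $P$ and use Taylor's formula. With probability at least $1-ck^3/K$,

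$$\|P(w+h)-P(w)\|\le(e^{K\|h\|}-1)\|P(w)\|\qquad\text{for all }h. \tag{15}$$

Assume $e\ne0$, so that $\sigma>0$ almost surely. Put $b=Mv_0$. Then $\|b\|=\sigma$ and $M^\top b=\nabla g$. Both $D$ and $Db$ have degree at most $k=2\ell+2$. Take $K=c_1k^3/\eta$ with $c_1$ a large absolute constant. With probability at least $1-\eta$, both polynomials satisfy (15) and $\|z\|^2\le2(m+N)/\eta$. On this event,

$$\|b(w+h)-b(w)\|\le4K\|h\|\,\sigma(w)\qquad\text{whenever }K\|h\|\le\tfrac14 . \tag{16}$$

Let $\bar w=(w+\hat w)/2$ and $\chi=f(\hat w)-f(w)$. Since $f$ and $g$ are quadratic,

$$\chi=M(\bar w)(\hat w-w),\qquad g(\hat w)-g(w)=b(\bar w)^\top\chi .$$

Minimality gives $\sqrt\kappa\|\hat w-w\|\le\|\chi\|\le2\|z\|$, and stationarity gives $b(\hat w)^\top(z-\chi)=0$. Consequently,

$$g(\hat w)-g(w)=b(w)^\top z+\big(b(\hat w)-b(w)\big)^\top z+\big(b(\bar w)-b(\hat w)\big)^\top\chi .$$

For the stated $\kappa$, inequality (16) applies at $\hat w$ and $\bar w$. The last two terms are then together at most $40K\|z\|^2\sigma/\sqrt\kappa\le\eta\sigma$ in absolute value. The first term is $\sigma Z$, with $Z$ independent of $w$. Finally, discard also the event of probability $\eta$ on which $\sigma(w)$ is largest, and use $\mathcal E[(|Z|+\eta)^2]\le(1+\eta)^2$ in (2). ■

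### 3.3. Error floor and low-noise limit

We now return to estimators without a pilot. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of (3).

**Proposition 6.** *If $m<\nu$, then for every $A$, $\beta$ and $\eta\in(0,1)$,*

$$\mathrm{MMSE}\ge\kappa_\eta^{-1}\,\mathcal E^\eta\Big[Z^2\sum_{j>m}\lambda_j\Big]>0 .$$

*If also $p=q\ge4r$ and all $\gamma_k$ are equal, then*

$$\frac{\mathrm{MMSE}}{\mathcal E\|x\|^2}\ge\frac{c\,(1-m/\nu)}{(m+1)^2}.$$

*Proof.* Let $\Pi$ project onto $\ker(AJ)$, which has codimension at most $m$. Then $F^{-1}\succeq\Pi/\kappa$, so Ky Fan's inequality gives $\kappa\operatorname{tr}C_\kappa\ge\sum_{j>m}\lambda_j$. Since $\lambda_\nu>0$ almost surely, (8) proves the first claim.

For the second, $\gamma_1^2\lambda_\nu$ is at least the square of the smallest singular value occurring in the two standardized factors. The least singular value of a standard Gaussian $p\times r$ matrix exceeds $\sqrt p-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ [18]. Taking $t=\sqrt p/4$ shows that $Z^2\lambda_\nu\ge p/(16\gamma_1^2)$ with probability at least an absolute constant $c_0>0$. Choose $\eta=c_0/2$ and use $\mathcal E\|x\|^2=p^2r/\gamma_1^2\le p\nu/\gamma_1^2$. ■

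The closed-form bounds miss this floor. In matrix completion, $\max(p,q)<\nu$ samples can meet every row and column. Then $H_1,H_2\succeq I$, and so $B_0\preceq B\preceq2rI/\beta\to0$.

For the low-noise limit, let the columns of $U$ be an orthonormal basis of the range of $J$. The deterministic bound of [3] at unit noise is $C_\infty=U(U^\top HU)^{-1}U^\top$.

**Proposition 7.** *Suppose that $\ker A$ contains no nonzero matrix of rank at most $2r$. Then*

$$\lim_{\beta\to\infty}\beta\,\mathrm{MMSE}=\lim_{\eta\to0}\lim_{\beta\to\infty}\beta\,\mathcal E^\eta[Z^2\operatorname{tr}C_{\kappa_\eta}]=\mathcal E[\operatorname{tr}C_\infty]<\infty .$$

*The same conclusion holds for Lebesgue-almost every $A$ when $m\ge\nu+3$.*

*Proof.* Let $\Theta_X$ be the set of unit vectors $(x'-x)/\|x'-x\|$ with $X'\neq X$ and $\operatorname{rank}X'\le r$. Put $\mu=\inf_{\theta\in\Theta_X}\|A\theta\|$. We first show that $\mathcal E_w[\mu^{-2}]<\infty$. Under the kernel assumption this follows from compactness.

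For the other case, draw $A$ with independent standard Gaussian entries, and let constants depend on $p,q,m$. A semialgebraic subset of the unit ball of dimension at most $\nu$ has a $t$-net of size at most $ct^{-\nu}$ for $t\le1$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials [19, Ch. 5]. This applies to $\Theta_X$, uniformly in $X$.

Use a $t^{1+\alpha}$-net with $\alpha=1/(2\nu)$. If $\mu<t$ and $\|A\|\le t^{-\alpha}$, some net point has $\|A\theta\|\le2t$. For each point this has probability at most $ct^m$. Thus

$$\Pr\nolimits_A(\mu<t)\le\Pr(\|A\|>t^{-\alpha})+ct^{m-\nu-1/2}\le ct^{5/2}.$$

By Fubini's theorem, $\mathcal E_w[\mu^{-2}]<\infty$ for almost every $A$.

The range of $J$ is almost surely the tangent space of the rank-$r$ manifold at $X$. Tangent directions are limits of secants, so $U^\top HU\succeq\mu^2I$. Hence $\operatorname{tr}C_\infty$ is integrable, and $\beta C_\kappa\uparrow C_\infty$ as $\beta\to\infty$. Monotone convergence in (2) proves the second equality, and (8) gives the lower bound on the MMSE.

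For the upper bound, write $\mathbf n=z/\sqrt\beta$ and use least squares over matrices of rank at most $r$. A minimizer exists because $\mu>0$, and $\sqrt\beta\|\hat x-x\|\le2\|z\|/\mu$. Every limit point $h$ of $\sqrt\beta(\hat x-x)$ is tangent at $X$. Passing to the limit in the stationarity condition gives $U^\top A^\top(z-Ah)=0$, so $h=C_\infty A^\top z$. Dominated convergence shows that $\beta\,\mathcal E\|\epsilon\|^2\to\mathcal E[\operatorname{tr}C_\infty]$. ■

### 3.4. Restricted isometries

**Proposition 8.** *Suppose that $\frac12\|W\|^2\le\|A\operatorname{vec}W\|^2\le\frac32\|W\|^2$ whenever $\operatorname{rank}W\le2r$. Then, for all $\gamma$ and $\beta$,*

$$\frac{\mathcal R}{10}\le\operatorname{tr}B\le\mathrm{MMSE}\le c\,\mathcal R,\qquad \mathcal R=\sum_{k=1}^r\min\Big(\frac{pq}{\gamma_k^2},\frac{p+q}\beta\Big).$$

*Proof.* The form $u^\top H_1u$ is the total variance of $A\operatorname{vec}(U\mathbf r_1\mathbf r_1^\top)$. It is therefore at most $\frac32(q+2)\|u\|^2\le3q\|u\|^2$. Likewise $H_2\preceq3pI$. Hence

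$$H_*\preceq3\min(p,q)I\preceq\frac{6pq}{p+q}I,\qquad \Sigma\succeq\frac{\mathcal R}{7pq}I .$$

Also $\operatorname{tr}H\le\frac32pq$ and $\beta\mathcal R\le r(p+q)\le2pq$. It follows that $\operatorname{tr}B\ge(pq)^2/\operatorname{tr}(B^{-1})\ge\mathcal R/10$.

The upper bound follows the oracle argument of Candès and Plan [10]. Write $X=X_1+X_2$, where $X_1$ contains the $j$ terms with $pq/\gamma_k^2>(p+q)/\beta$. Let $\hat X$ be the least squares estimate of rank at most $j$. Put $W=\hat X-X_1$ and $\Xi=\sum_i\mathbf n_iA_i$. Comparing the residuals of $\hat X$ and $X_1$ gives

$$\tfrac12\|W\|^2\le\|A\operatorname{vec}W\|^2\le3\|W\|\|X_2\|+2\sqrt{2j}\,\|W\|\,\|\Xi\|_{\rm op}.$$

For unit vectors $u,u'$, the variable $u^\top\Xi u'$ is Gaussian with variance at most $3/(2\beta)$. A union bound over $1/4$-nets of the two spheres gives $\mathcal E\|\Xi\|_{\rm op}^2\le c(p+q)/\beta$. Therefore

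$$\mathcal E\|\hat X-X\|^2\le c\big(\mathcal E\|X_2\|^2+j(p+q)/\beta\big)=c\,\mathcal R .\qquad■$$

The bound (6) has no such guarantee. For $A=I$ we have $H_1+H_2=(p+q+2)I$, and for large $\beta$,

$$\frac{\operatorname{tr}B}{\operatorname{tr}B_0}\ge\frac{rS_2}{S_1^2}\cdot\frac{(p+q)^2}{40\,pq}.$$

The first factor approaches $r$ when one component dominates. The second grows without bound with the aspect ratio.

## 4. CONCLUSION

In the factorized Gaussian model, the Fisher information can be inverted before averaging for every sensing operator, at the cost of trimming and of a prior inflation of order $\ell^2$. That order is optimal for individual entries. The resulting bound detects the threshold $m=\nu$ and is exact at low noise for almost every operator with $m\ge\nu+3$. For restricted isometries and known hyper-parameters, the closed-form bound determines the MMSE within an absolute constant at all noise levels.

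The numerical constants have not been optimized. We have not shown that the order $\ell^2$ is necessary in the trace bound (8). In particular, we leave open whether the normalized floor in Proposition 6 can be made independent of the dimension when $m/\nu$ stays below one.
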